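# Proving PL-completeness for quadratic programming with a fixed number of quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Zippel showed that the minimum of a nonconvex quadratic function on the unit ball can be compared exactly with a rational number in polynomial time. Later work allowed any fixed number of quadratic constraints and lowered the bound to NC. We determine the complexity of these decision problems. For every fixed $k\ge1$, the problem with $k$ quadratic constraints and integer data is complete for PL, the class of unbounded-error probabilistic logarithmic space. It is therefore exactly as hard as finding the sign of an integer determinant. The upper bound needs no convexity, boundedness or regularity. The lower bound already holds for a strictly convex objective on the ball. For fixed $k$ we also decide in PL whether the infimum is finite or attained, and we compute $p$ digits of a finite infimum in NC², with $p$ given in unary. For the ball we compute $p$ digits of a minimizer in NC² as well.

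## 1 Quadratic programming with few constraints

We begin with the trust-region problem

$$\begin{array}{ll}\text{minimize}& f(\mathbf x)=\frac12\mathbf x^TH\mathbf x+\mathbf c^T\mathbf x\\ \text{subject to}&\mathbf x^T\mathbf x\le1,\end{array}\tag{1}$$

where $H$ is a symmetric $n\times n$ integer matrix, possibly indefinite, and $\mathbf c$ is an integer vector. Trust-region methods solve an instance of (1) at each iteration. Their versions for constrained optimization add further quadratic constraints; the subproblem of Celis, Dennis and Tapia [1985] has two.

The optimal values are typically irrational, so exact complexity is measured through a decision problem. We write QP$_k$ for the following one. Given quadratic functions $f,q_1,\dots,q_k$ with integer data and a rational $\zeta$, is there an $\mathbf x\in\mathbb R^n$ with $f(\mathbf x)\le\zeta$ that satisfies $k$ constraints, each of the form $q_i(\mathbf x)\le0$, $q_i(\mathbf x)<0$ or $q_i(\mathbf x)=0$? The case of QP$_1$ that comes from (1) is called QPSPHERE.

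Vavasis and Zippel [1990], completing the analysis of algorithms of Ye and Karmarkar, proved that QPSPHERE is in **P**. Barvinok [1993] decided a fixed number of homogeneous quadratic equations in polynomial time, and Bienstock [2016] derived approximation algorithms from this. Grigoriev and Pasechnik [2005] solved one equation of degree $d$ in $k$ quadratic functions with $(dn)^{O(k)}$ operations, which puts QP$_k$ in **P**.

The strongest classification that we know is due to Kamminga and Rudolph [2024]. Their parallel version of the Grigoriev–Pasechnik algorithm puts QP$_k$ in **NC**. They also approximate the optimum over a bounded feasible set, with a processor bound whose exponent is $O(k^2)$. In the special case $\mathbf c=\mathbf 0$, QPSPHERE is a question about the inertia of a symmetric matrix, which Hoang and Thierauf [2002] placed in **PL**.

A language is in **PL** if some coin-tossing machine, running in logarithmic space and polynomial time, accepts exactly its members with probability greater than $1/2$. Deciding whether an integer determinant is positive is complete for this class (see Allender and Ogihara [1996]). The class is contained in **NC**², which is defined by uniform circuits of polynomial size and depth $O(\log^2L)$ on inputs of length $L$.

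Our main goal is to prove that **QPSPHERE, and QP$_k$ for every fixed $k\ge1$, are PL-complete** (Theorem 3). No smaller class closed under logarithmic-space reductions can therefore contain them. Most of the work is in the upper bound, Theorem 2. It allows any number of polynomial conditions on $k$ quadratic functions, together with a fixed number of arbitrarily quantified scalar parameters. If $k$ is part of the input, it gives probabilistic space $O(k\log L)$.

Our other goal is to compute digits. For fixed $k$, and $p$ given in unary, we obtain $p$ digits of a finite infimum in **NC**². For (1) we also obtain $p$ digits of a minimizer (Theorem 5). These results concern space and parallel time; we do not claim a better sequential exponent for (1).

The obstacle to a **PL** bound is that such a machine can find the sign of a determinant but is not known to be able to find its bits. Bisection and comparison against a separation bound, the method of Vavasis and Zippel, is therefore unavailable. The same objection applies to the threshold-circuit methods that recently placed polynomial feasibility in the counting hierarchy (Andrews, Garg and Schost [2026], Meiburg [2026]; see also OpenAI [2026]), since they compute with the bits of long integers. We instead write down, in advance, a list of determinants whose signs settle the question.

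## 2 A parametrization by multipliers

Let $Q=(q_1,\dots,q_k)$, where

$$q_i(\mathbf x)=\tfrac12\mathbf x^TH_i\mathbf x+\mathbf c_i^T\mathbf x+\kappa_i\tag{2}$$

and each $H_i$ is symmetric. In this section the data may be any real numbers.

A minimizer of (1) usually has the form $-(H+\mu I)^{-1}\mathbf c$, so one multiplier replaces $n$ unknowns. A separate argument is needed when $H+\mu I$ is singular. We give a single formula for $k$ functions that covers the singular cases too. The reduction to multipliers, and the use of a deformation to bound the nullity, come from Barvinok [1993] and Grigoriev and Pasechnik [2005].

Let $J=\operatorname{diag}(1,\dots,n)$, and introduce the $3k+2$ variables

$$\mathbf y=(\epsilon,\mu_0,\dots,\mu_k,z_1,\dots,z_k,t_1,\dots,t_k).$$

Define

$$M=\mu_0I+\sum_{i=1}^k\mu_i(H_i+\epsilon J^i),\qquad \mathbf b=\sum_{i=1}^kz_i\,(1,t_i,\dots,t_i^{n-1})^T,$$

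and, when $M$ is nonsingular,

$$\xi(\mathbf y)=M^{-1}\Big(\mathbf b-\sum_{i=1}^k\mu_i\mathbf c_i\Big).\tag{3}$$

**Lemma 1** *For every $\mathbf x\in\mathbb R^n$ and $\delta>0$ there is a $\mathbf y\in\mathbb R^{3k+2}$ such that $\det M\ne0$,*

$$\|\xi(\mathbf y)\|<\|\mathbf x\|+\delta\quad\text{and}\quad\|Q(\xi(\mathbf y))-Q(\mathbf x)\|<\delta.$$

PROOF. Call $\epsilon\neq0$ good if $M$ has nullity at most $k$ for every nonzero $\mu=(\mu_0,\dots,\mu_k)$. We first show that all but finitely many $\epsilon$ are good. This is trivial for $n\le k$. For $n>k$, consider the pairs $(\eta,\mu)\in\mathbb C\times\mathbb P^k(\mathbb C)$ at which all minors of order $n-k$ of

$$\mu_0I+\sum_{i=1}^k\mu_i(\eta H_i+J^i)$$

vanish. By the main theorem of elimination theory, their projection to $\mathbb C$ is Zariski closed (see Cox, Little and O'Shea [2015]). At $\eta=0$ the matrix is diagonal, and its diagonal entries are the values at $1,\dots,n$ of a nonzero polynomial of degree at most $k$. Its nullity is thus at most $k$. The projection omits $0$, so it is finite. Taking $\eta=1/\epsilon$ and rescaling $\mu_0$ proves the claim.

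For a good $\epsilon$, let $q_i^\epsilon$ be $q_i$ with $H_i$ replaced by $H_i+\epsilon J^i$. Let $\mathbf x'$ be a point of least norm satisfying $q_i^\epsilon(\mathbf x')=q_i^\epsilon(\mathbf x)$ for all $i$. Then

$$\|\mathbf x'\|\le\|\mathbf x\|,\qquad|q_i(\mathbf x')-q_i(\mathbf x)|\le|\epsilon|\,n^k\|\mathbf x\|^2.$$

Since $\epsilon$ can be arbitrarily small, it suffices to show that $\mathbf x'$ is a limit of points (3).

By the Lagrange multiplier rule, $\mathbf x'$ and the gradients of the $q_i^\epsilon$ at $\mathbf x'$ are linearly dependent. So there is a $\mu\ne0$ with $M\mathbf x'=-\sum_{i\ge1}\mu_i\mathbf c_i$. Let $\Pi$ be the orthogonal projection onto the null space of this $M$. The vectors $(1,t,\dots,t^{n-1})^T$ span $\mathbb R^n$, so the projections of some $k$ of them span the null space. Hence we can choose the $z_i$ and $t_i$ so that $\Pi\mathbf b=\Pi\mathbf x'$.

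Now replace $\mu_0$ by $\mu_0+\gamma$ and each $z_i$ by $\gamma z_i$. For small $\gamma\ne0$ the matrix $M+\gamma I$ is nonsingular, and (3) becomes

$$(M+\gamma I)^{-1}(\gamma\mathbf b+M\mathbf x')=\mathbf x'+\gamma(M+\gamma I)^{-1}(\mathbf b-\mathbf x').$$

As $M$ is symmetric, $\gamma(M+\gamma I)^{-1}\to\Pi$ when $\gamma\to0$. The limit is therefore $\mathbf x'$. ∎

Lemma 1 leaves a problem in few variables whose coefficients are determinants. The next section develops the tools for solving such a problem without learning those coefficients.

## 3 Determinants and signs of polynomials

A *program* (an algebraic branching program) is a directed acyclic multigraph with a designated source and sink, whose edges are labelled by variables or by integers in binary. It represents the sum, over all paths from source to sink, of the product of the labels. The degree of this polynomial is at most the length of the program.

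We use three known facts.

- The value of a program without variables is a GapL function, so deciding whether it is positive is in **PL** (see Allender and Ogihara [1996], Mahajan and Vinay [1997]).
- A language decided in deterministic logarithmic space with a **PL** oracle is in **PL** (Ogihara [1998]).
- **PL** $\subseteq$ **NC**². Powers, determinants and inverses of rational matrices, and hence values of programs without variables, are computable in **NC**² (Borodin, Cook and Pippenger [1983], Cook [1985]).

Space bounds count only the work tape. We freely compose a bounded number of deterministic machines that use space $O(S)$ and exchange strings of length $2^{O(S)}$. The composition uses space $O(S)$, because intermediate symbols can be recomputed when needed. For an exponent vector $e$ we write $|e|=\sum e_i$, and $1_i$ denotes the $i$th unit exponent vector.

**Lemma 2** *From programs of total length $\ell$, one can write in space $O(\log\ell)$ a program for their sum, for their product, or for the determinant of a matrix having them as entries. Given also $e\in\mathbb N^m$, one can write a program for the coefficient of $y_1^{e_1}\cdots y_m^{e_m}$ in one of them, as a polynomial in the other variables, in space $O(\log\ell+\sum_i\log(e_i+2))$.*

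PROOF. These constructions are standard. Sums and products are parallel and series connections. Mahajan and Vinay [1997] construct in logarithmic space a program for the determinant of a matrix of variables; we substitute the given programs for its edges.

For a coefficient, use the vertices $(V,e')$, where $V$ is an old vertex and $0\le e'\le e$. An old edge labelled $y_i$ now adds $1_i$ to $e'$ and is labelled $1$. Every other edge keeps its label and leaves $e'$ unchanged. Start at the old source with $e'=0$ and finish at the old sink with $e'=e$. ∎

DEFINITION. *A* **sign test** *in the variables $\mathbf a=(a_1,\dots,a_v)$ is a pair of deterministic machines. On input $w$, the first prints programs for polynomials $P_1,\dots,P_r\in\mathbb Z[\mathbf a]$. For a point $\mathbf a\in\mathbb R^v$, the second reads $w$ and the vector $(\operatorname{sgn}P_1(\mathbf a),\dots,\operatorname{sgn}P_r(\mathbf a))$, and prints the* **answer at** *$\mathbf a$. The test runs in space $S=S(w)\ge\log|w|$ if both machines halt within that space for every $\mathbf a$.*

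Neither machine sees $\mathbf a$, and the list of programs does not depend on any sign. Tests can therefore be called as subroutines in the following way. Suppose that we generate from $w$ a list of inputs for a test, run the test on all of them, and compute a final answer from $w$ and the results. If each of the three steps uses space $O(S)$, the whole procedure is a sign test in space $O(S)$. Its list of programs is the concatenation of the individual lists.

**Lemma 3** *Suppose a sign test in $(\mathbf a,T)$ runs in space $S$. Then there is a sign test in $\mathbf a$, running in space $O(S)$, whose answer at each $\mathbf a$ is the answer of the first test at $(\mathbf a,T)$ for all sufficiently large $T$.*

PROOF. Each $P_i$ has degree $2^{O(S)}$ in $T$. Print programs for all its coefficients by Lemma 2. For large $T$, the sign of $P_i(\mathbf a,T)$ is that of the highest coefficient that is nonzero at $\mathbf a$, or $0$ if there is none. Pass these signs to the original second machine. ∎

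Next we count real solutions. We use the multivariate form of Hermite's theorem (Pedersen, Roy and Szpirglas [1993]; see Basu, Pollack and Roy [2006, Chapter 4]). It states that if an ideal of $\mathbb R[\mathbf y]$ has a finite-dimensional quotient $\mathcal A$, and $h\in\mathbb R[\mathbf y]$, then the symmetric form

$$(g,g')\mapsto\text{trace of multiplication by }hgg'\text{ on }\mathcal A\tag{4}$$

has signature $\sum\operatorname{sgn}h(\mathbf y)$. The sum is over the distinct real zeros of the ideal.

**Lemma 4** *Suppose an input of length $\ell$ gives integers $1\le D\le E$ and programs for $r_1,\dots,r_m,h\in\mathbb Z[\mathbf a,y_1,\dots,y_m]$, where $\deg_{\mathbf y}r_i<D$ and $\deg_{\mathbf y}h\le E$. Then for each $\mathbf a$ the set*

$$Z=\{\mathbf y\in\mathbb R^m:y_i^D=r_i(\mathbf a,\mathbf y)\text{ for all }i\}$$

*has at most $D^m$ points. There is a sign test in space $O(\log\ell+m\log(2mE))$ whose answer is*

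$$\tau(h)=\sum_{\mathbf y\in Z}\operatorname{sgn}h(\mathbf a,\mathbf y).$$

PROOF. Fix $\mathbf a$. In a degree ordering, the polynomials $y_i^D-r_i$ have pairwise coprime leading monomials, so they form a Gröbner basis. The quotient $\mathcal A$ has the basis $\mathbf y^b$ with $b\in\mathcal B=\{0,\dots,D-1\}^m$. In particular $|Z|\le D^m$.

Form a graph on the exponent vectors $e$ with $|e|\le E+3mD$. For $e\notin\mathcal B$, let $i$ be the first index with $e_i\ge D$. For each $e'$ with $|e'|<D$, draw an edge from $e$ to $e-D1_i+e'$, weighted by the coefficient of $\mathbf y^{e'}$ in $r_i$. Vertices in $\mathcal B$ have no outgoing edges. Every edge lowers $|e|$, so the graph is acyclic.

Let $\nu(e,b)$ be the total weight of the paths from $e$ to $b$. Induction on $|e|$ shows that $\mathbf y^e=\sum_{b\in\mathcal B}\nu(e,b)\mathbf y^b$ in $\mathcal A$. Writing $h=\sum h_e\mathbf y^e$, we find that the matrix $K$ of (4) has entries

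$$K_{b'b''}=\sum_{|e|\le E}\ \sum_{b\in\mathcal B}h_e\,\nu(e+b'+b''+b,\ b).$$

The graph has at most $(4mE+1)^m$ vertices and does not depend on the value of $\mathbf a$. Substituting programs for its weights gives programs for the $\nu(e,b)$. Lemma 2 then gives programs for the entries of $K$, and for the coefficients of $\chi(\lambda)=\det(\lambda I-K)$, within the stated space.

The test prints the programs for these coefficients. All roots of $\chi$ are real, so Descartes' rule is exact. The signature is the number of sign changes in $\chi(\lambda)$ minus the number in $\chi(-\lambda)$. ∎

We now recover whole sign vectors from such sums. Ben-Or, Kozen and Reif [1986] do this in logarithmically many adaptive rounds, which a sign test cannot afford. We do it in one round by hashing. Products of polynomials reveal parities of sign vectors, as in Grigoriev [2000], and our hash is the powering construction of Alon, Goldreich, Håstad and Peralta [1992]. The sample points come from the usual critical point method (see Basu, Pollack and Roy [2006]).

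**Lemma 5** *Suppose an input of length $\ell$ gives programs for $p_1,\dots,p_s\in\mathbb Z[\mathbf a,y_1,\dots,y_m]$ and a bound $d\ge1$ on their degrees in $\mathbf y$. There is a sign test in space $O(\log\ell+m\log(2msd))$ whose answer at $\mathbf a$ lists, possibly with repetition, exactly those vectors in $\{-1,1\}^s$ that equal $(\operatorname{sgn}p_j(\mathbf a,\mathbf y))_j$ for some $\mathbf y\in\mathbb R^m$.*

PROOF. Put $G=(p_1\cdots p_s)^2$ and $D=2sd+1$. With a new variable $T$, let

$$W(\mathbf y)=\frac1{D+1}\sum_{i=1}^my_i^{D+1}-T\,G(\mathbf y).$$

The set $Z$ of real critical points of $W$ is defined by $y_i^D=T\,\partial G/\partial y_i$. This system has the form required by Lemma 4. Programs for the derivatives are obtained from those for the coefficients of $G$. Let $Z'$ consist of the points of $Z$ where $G\ne0$.

Fix $\mathbf a$, and suppose that a vector in $\{-1,1\}^s$ is attained. Let $U$ be the open set on which it is attained. For large $T$, the function $W$ is negative somewhere on $U$. Since $D+1$ is even and exceeds $\deg G$, it has a minimizer on the closure of $U$. There $W<0$, so $G\ne0$, and the minimizer lies in $U$ itself. It is therefore a critical point. Thus, for all large $T$, every attained vector is attained on $Z'$. By Lemma 3, it suffices to list the sign vectors on $Z'$ with a test in $(\mathbf a,T)$.

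Let $\rho$ be least with $2^\rho>sD^{2m}$, and let $\mathbb F$ be the field with $2^\rho$ elements. An irreducible polynomial defining $\mathbb F$ can be found by exhaustive search in space $O(\rho)$. This identifies $\mathbb F$ with $\mathbb F_2^\rho$, whose dot product we write as $\langle\cdot,\cdot\rangle$. For $\alpha\in\mathbb F$ and $\mathbf y\in Z'$, define

$$\phi_\alpha(\mathbf y)=\sum_{j:\,p_j(\mathbf y)<0}\alpha^j.$$

Two points with different sign vectors have the same hash for at most $s$ values of $\alpha$. There are at most $D^{2m}$ pairs of points. Hence some $\alpha$ separates all the distinct sign vectors on $Z'$.

For $\lambda\in\mathbb F$, let $p_{\alpha,\lambda}$ be the product of those $p_j$ for which $\langle\lambda,\alpha^j\rangle=1$. On $Z'$ its sign is $(-1)^{\langle\lambda,\phi_\alpha(\mathbf y)\rangle}$. Set $p_0=1$. For $\beta\in\mathbb F$ and $0\le j\le s$, orthogonality of characters gives

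$$n_j(\alpha,\beta):=\sum_{\substack{\mathbf y\in Z'\\ \phi_\alpha(\mathbf y)=\beta}}\operatorname{sgn}p_j(\mathbf y)=2^{-\rho}\sum_{\lambda\in\mathbb F}(-1)^{\langle\lambda,\beta\rangle}\,\tau(G\,p_j\,p_{\alpha,\lambda}).\tag{5}$$

The test calls Lemma 4, with $E=4sd$, for all triples $(\alpha,\lambda,j)$. For each pair $(\alpha,\beta)$ it then evaluates (5) and checks whether

$$|n_1|=\dots=|n_s|=n_0>0.$$

This holds exactly when the points with hash $\beta$ form a nonempty set with a single sign vector. In that case the test prints this vector, which is $(\operatorname{sgn}n_1,\dots,\operatorname{sgn}n_s)$.

Every printed vector is attained on $Z'$, and the separating $\alpha$ causes all of them to be printed. All indices and sums have $O(\rho)=O(m\log(2sd))$ bits, so the space bound follows. ∎

## 4 Sign vectors over a quadratic map

We return to the map $Q$. Lemma 1 only approximates its values, and Lemma 5 only detects strict inequalities. Two large parameters overcome both limitations.

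**Theorem 1** *Suppose an input of length $\ell$ gives programs in $\mathbf a$ for the data in (2), programs for $g_1,\dots,g_s\in\mathbb Z[\mathbf a,u_1,\dots,u_k]$, and an integer $N\ge2$ that bounds $n$, $k$, $s$ and the degrees of the $g_j$ in $\mathbf u$. There is a sign test in space $O(\log\ell+k\log N)$ whose answer at $\mathbf a$ lists, possibly with repetition, exactly the vectors*

$$\big(\operatorname{sgn}g_j(\mathbf a,Q(\mathbf a,\mathbf x))\big)_{j=1}^s\in\{-1,0,1\}^s,\qquad\mathbf x\in\mathbb R^n.$$

PROOF. Fix $\mathbf a$ and omit it from the notation. For $R'\ge R>0$ and $\sigma\in\{-1,0,1\}^s$, let $U_\sigma$ be the set of $\mathbf x$ satisfying

$$\mathbf x^T\mathbf x<R,\qquad R\,\sigma_jg_j(Q(\mathbf x))>1\ \text{ if }\sigma_j\ne0,\qquad R'\,|g_j(Q(\mathbf x))|<1\ \text{ if }\sigma_j=0.$$

These sets are open and pairwise disjoint.

If $\sigma$ is attained at $\mathbf x$, then $\mathbf x\in U_\sigma$ for all large $R$ and every $R'\ge R$. Suppose instead that $\sigma$ is not attained, and fix $R$. Consider the compact set where $\mathbf x^T\mathbf x\le R$ and $R\sigma_jg_j(Q(\mathbf x))\ge1$ for all $j$ with $\sigma_j\ne0$. The function $\sum_{\sigma_j=0}|g_j(Q(\mathbf x))|$ has no zero on this set, so $U_\sigma$ is empty for large $R'$. Consequently, if first $R$ and then $R'$ is taken large enough,

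$$\sigma\text{ is attained}\iff U_\sigma\ne\emptyset.\tag{6}$$

We now substitute (3) and clear denominators. Let $\Delta=\det M$ and $\mathbf X=\Delta\,\xi$. By Cramer's rule, $\Delta$ and the entries of $\mathbf X$ are determinants, of degree at most $3n$ in $\mathbf y$. Write $g_j=\sum_eg_{j,e}\mathbf u^e$, and put

$$\hat q_i=\mathbf X^TH_i\mathbf X+2\Delta\,\mathbf c_i^T\mathbf X+2\kappa_i\Delta^2,\qquad\Omega=(2\Delta^2)^N,$$

$$\hat g_j=\sum_{|e|\le N}g_{j,e}\,(2\Delta^2)^{N-|e|}\,\hat q_1^{\,e_1}\cdots\hat q_k^{\,e_k}.$$

Where $\Delta\ne0$ we have $\Omega>0$ and $\hat g_j=\Omega\,g_j(Q(\xi))$. Consider the $4s+2$ polynomials

$$\Delta^2,\qquad R\Delta^2-\mathbf X^T\mathbf X,\qquad R\hat g_j\pm\Omega,\qquad R'\hat g_j\pm\Omega.\tag{7}$$

They have degree at most $6N^2$ in the $3k+2$ variables $\mathbf y$. By Lemma 2, programs for them can be written in space $O(\log\ell+k\log N)$. Within the same space, Lemma 5 gives a test in $(\mathbf a,R,R')$ that lists their sign vectors having no zero entry.

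Such a vector, attained at $\mathbf y$, shows whether $\xi(\mathbf y)$ lies in some $U_\sigma$, and if so in which one. Our test prints the vectors $\sigma$ found in this way. We may add $R$ and $R'-R$ to its list of programs and let it print nothing unless $R'\ge R>0$.

Every printed $\sigma$ has $U_\sigma\ne\emptyset$. Conversely, suppose $U_\sigma\ne\emptyset$. By Lemma 1, the open set

$$\{\mathbf y:\Delta\ne0,\ \xi(\mathbf y)\in U_\sigma\}$$

is nonempty. The polynomial $\Delta$ is monic in $\mu_0$, so it is not identically zero. Each of the other polynomials in (7) therefore vanishes identically in $\mathbf y$ for at most one value of $R$ or $R'$. For large $R$ and $R'$, the open set contains a point where none of (7) vanishes, and so $\sigma$ is printed.

Finally, apply Lemma 3 to remove $R'$, and again to remove $R$. By (6), the resulting test lists exactly the attained vectors. ∎

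## 5 Probabilistic logarithmic space

We state the upper bound for a class of formulas that also expresses boundedness and attainment of the infimum.

DEFINITION. *A* **quadratic condition** *on the scalars $\mathbf a=(a_1,\dots,a_v)$ is a statement $\exists\mathbf x\in\mathbb R^n\ \Phi$. Here $\Phi$ is a Boolean formula in comparisons of $g_1(\mathbf a,Q(\mathbf a,\mathbf x)),\dots,g_s(\mathbf a,Q(\mathbf a,\mathbf x))$ with zero, the map $Q$ has the form (2) with data in $\mathbb Z[\mathbf a]$, and $g_j\in\mathbb Z[\mathbf a,\mathbf u]$. A* **quadratic formula** *is a Boolean combination of any number of quadratic conditions, each with its own $\mathbf x$ and $Q$, preceded by real quantifiers $\exists$ or $\forall$ on some of the scalars. It is a* **sentence** *if all the scalars are quantified.*

Polynomials are written as lists of terms, with binary coefficients and unary exponents. We let $L$ be the length of the formula and $k\ge1$ the largest number of components of any $Q$. We let $N$ be the maximum of $2$ and of $n$, $k$, $s$ and $\deg_{\mathbf u}g_j$ over all the conditions. Thus $N\le L$. A polynomial inequality in $\mathbf a$ alone is a special quadratic condition.

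**Theorem 2** *Fix $v\ge0$. The true quadratic sentences with $v$ scalars, each padded to length $LN^k$, form a language in* **PL**. *Hence such sentences can be decided in unbounded-error probabilistic space $O(\log L+k\log N)$, and by circuits of size $L^{O(1)}N^{O(k)}$ and depth $O((\log L+k\log N)^2)$. If $k$ is also fixed, the problem is in* **PL** *without padding.*

PROOF. Let $S=\log L+k\log N$. For each quadratic condition, apply Theorem 1 and evaluate $\Phi$ on every listed vector. Boolean formulas can be evaluated in logarithmic space (Lynch [1977]). Combining the results gives a sign test in space $O(S)$ for the part of the sentence that follows the scalar quantifiers.

We remove these quantifiers from the inside, by listing the sign vectors of all the polynomials that a test examines. Koiran and Perifel [2009] use a similar device for algebraic circuits.

Suppose a test in space $O(S)$ decides $\psi(a_1,\dots,a_j)$, and that its programs are $P_1,\dots,P_r$. Their number, lengths and degrees are $2^{O(S)}$. Apply Theorem 1 with $n=k=1$ and $q_1(x)=x$, taking the $P_i$ as the $g_i$ and $a_j$ as the variable $u_1$. We obtain a test in $(a_1,\dots,a_{j-1})$, in space $O(S)$, that lists the sign vectors of the $P_i$ as $a_j$ ranges over $\mathbb R$.

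Run the second machine of the old test on each listed vector. The disjunction of the answers is the truth value of $\exists a_j\psi$, and their conjunction is that of $\forall a_j\psi$. Each elimination multiplies the space by a constant. After $v$ eliminations we have a test without variables, in space $O(S)$.

On the padded input both machines of this test use logarithmic space. Simulate the second machine. Whenever it needs the sign of some $P_i$, rerun the first machine and ask a **PL** oracle whether $P_i>0$ and whether $-P_i>0$. By Ogihara's theorem, the padded language is in **PL**.

The space bound follows by simulating the padding with a counter, and the circuit bound follows from **PL** $\subseteq$ **NC**². For fixed $k$ the padding has polynomial length. ∎

For general quadratic sentences, the term $k\log N$ cannot be replaced by $o(k)\log N$ unless the exponential time hypothesis fails. To see this, take a graph on $\{1,\dots,m\}$. Let $q_i=x_i$ for $i\le k$, use the polynomials $u_i-j$ for $j\le m$, and let $\Phi$ say that $(x_i,x_{i'})$ is an edge whenever $i<i'$. Probabilistic space $S$ can be simulated in time $2^{O(S)}$, so the improved bound would detect $k$-cliques in time $(km)^{o(k)}$. Chen, Huang, Kanj and Xia [2006] rule this out under the hypothesis.

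We can now prove the main result. The hardness argument follows familiar lines; compare Hoang and Thierauf [2002], and the squared configuration matrix of Fefferman and Lin [2016].

**Theorem 3** *QPSPHERE, and QP$_k$ for every fixed $k\ge1$, are* **PL***-complete under logarithmic-space many-one reductions. QPSPHERE remains complete when $H$ is positive definite with entries of absolute value at most $12$, $\mathbf c=-2\mathbf e_1$, and $\zeta=-1/2$.*

PROOF. An instance of QP$_k$ is a quadratic sentence with no scalars and $k+1$ quadratic functions. Membership follows from Theorem 2. It remains to prove hardness for the restricted form of QPSPHERE.

Take a **PL** machine and an input $w$. We may assume that the machine makes exactly $T\ge1$ moves, where $T$ is polynomial in $|w|$, and tosses a fair coin at each move. We may also assume that its configurations record the time and that it has a single rejecting configuration, at time $T$. Let $\rho$ be the probability of rejection. If $w$ is in the language then $\rho\le\frac12-2^{-T}$, and otherwise $\rho\ge\frac12$.

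Introduce unknowns $\alpha_i,\beta_i,\beta_i'$ for $1\le i\le T$, and an unknown $\pi_C$ for each configuration $C$. Impose the equations

$$\begin{aligned}
2\alpha_1&=1,&2\alpha_i&=\alpha_{i-1},\\
\pi_{\rm start}&=\alpha_T,&2\pi_C&=\textstyle\sum_{C'\to C}\pi_{C'}\quad(C\ne\text{start}),\\
\beta_1&=2\pi_{\rm reject},&\beta_i&=2\beta_{i-1},\\
\beta'_1&=2\pi_{\rm reject},&\beta'_i&=2\beta'_{i-1}.
\end{aligned}$$

Here $2\le i\le T$, and the sum has one term for each move leading to $C$. With the configurations ordered by time, this is a nonsingular lower triangular integer system $B\mathbf u=\mathbf e_1$. It can be written in logarithmic space, and every column of $B$ has squared norm at most $12$.

In the solution, $\alpha_i=2^{-i}$ and $\beta_i=\beta_i'=2^{i-T}\rho$, while $\pi_C$ is $2^{-T}$ times the probability of reaching $C$. These probabilities sum to $1$ at each time. Therefore

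$$\|\mathbf u\|^2=(1-4^{-T})\,\frac{1+8\rho^2}3+\sum_C\pi_C^2,\qquad4^{-T}<\sum_C\pi_C^2\le(T+1)4^{-T}\le2^{-T}.$$

If $\rho\ge\frac12$, this gives $\|\mathbf u\|^2>1$. If $\rho\le\frac12-2^{-T}$, then $8\rho^2\le4\rho\le2-4\cdot2^{-T}$, and so

$$\|\mathbf u\|^2\le1-\tfrac43\,2^{-T}+2^{-T}<1.$$

Let $H=B^TB$ and $\mathbf c=-B^T\mathbf e_1=-2\mathbf e_1$. Then $H$ is positive definite, its entries are at most $12$ in absolute value, and

$$f(\mathbf x)=\tfrac12\|B\mathbf x-\mathbf e_1\|^2-\tfrac12.$$

The only point with $f(\mathbf x)\le-\frac12$ is $\mathbf u$. It lies in the unit ball exactly when $w$ is in the language. ∎

In this proof the matrix $BB^T-\mathbf e_1\mathbf e_1^T=B(I-\mathbf u\mathbf u^T)B^T$ is positive semidefinite exactly when $\|\mathbf u\|\le1$. So, for fixed $k$, any instance of QP$_k$ can be converted in logarithmic space into one symmetric integer matrix that is positive semidefinite exactly when the answer is yes. This holds whether or not the instance has a duality gap.

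## 6 Digits of the optimum

Theorem 2 can supply a few leading digits of any polynomial evaluated at the optimal value. We show that the leading digits of suitable derivatives determine many digits of the value itself. The reason is a quantitative, complex analogue of Thom's lemma, which says that real roots are distinguished by the signs of the derivatives. In this section $P_j$ denotes $P^{(j)}/j!$.

**Lemma 6** *Let $\theta\ne\beta$ be complex roots of a polynomial $P$ of degree $d$. Then there is a $j<d$ such that $P_j(\beta)\ne P_j(\theta)$ and*

$$|P_j(\beta)-P_j(\theta)|\ge\frac{|P_j(\theta)|}{6d}.$$

PROOF. Let $h=\beta-\theta$ and $A_l=P_l(\theta)h^l$. Choose $i$ to maximize $(4d)^i|A_i|$. Since $A_0=0$ and $A_d\ne0$, we have $i\ge1$ and $A_i\ne0$. Put $j=i-1$. Taylor's formula gives

$$h^j\big(P_j(\beta)-P_j(\theta)\big)=iA_i+\sum_{l>i}\binom ljA_l.$$

We have $\binom lj\le i\,d^{\,l-i}$ and $|A_l|\le(4d)^{i-l}|A_i|$, so the last sum has modulus at most $i|A_i|/3$. The left side thus has modulus at least $\frac23|A_i|$. This is positive, and it is at least $|A_j|/(6d)$ because $|A_j|\le4d|A_i|$. ∎

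**Theorem 4** *Fix $v$. Suppose we are given $p$ in unary and a quadratic formula $\varphi(t)$ with $v$ scalars, padded to length $LN^k$, that is true for exactly one real value $\theta$ of its free variable. Then a nonzero integer polynomial vanishing at $\theta$, and a rational number within $2^{-p}$ of $\theta$, can be computed in* **NC**².

PROOF. Throughout, "polynomial" bounds refer to the padded input length. For any $g\in\mathbb Q[t]$ of polynomial length we can find $\operatorname{sgn}g(\theta)$ in **NC**², by clearing denominators and applying Theorem 2 to $\exists t\,(\varphi(t)\wedge\pm g(t)>0)$.

The proof of Theorem 2 gives a sign test for $\varphi(t)$. The coefficients of its polynomials are computable in **NC**² by Lemma 2. One of these polynomials vanishes at $\theta$ without vanishing identically, since otherwise all their signs would be constant near $\theta$. Select the first such polynomial $P$. Let $d$ be its degree and $C$ its companion matrix.

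As $\beta$ ranges over the roots of $P$, the numbers $P_j(\beta)$ are the eigenvalues of $P_j(C)$, a rational matrix of polynomial length. Apply Cauchy's bound to the characteristic polynomials of $C$ and of the $P_j(C)$. This gives a bound $B$, polynomial in the input length, such that $|\beta|\le2^B$ and every nonzero $|P_j(\beta)|$ lies in $[2^{-B},2^B]$.

For each $j<d$ we construct a polynomial $u_j\in\mathbb Q[t]$. If $P_j(\theta)=0$, let $u_j=2^{B+1}P_j$. Otherwise find a number $\gamma_j$ with

$$|P_j(\theta)-\gamma_j|\le\frac{|\gamma_j|}{20d}.$$

One exists among the numbers $\pm r2^e$, with integers $20d\le r\le40d$ and $|e|\le B+40d$, and we test all of these in parallel. Let $u_j=20d\,(P_j-\gamma_j)/\gamma_j$.

In both cases $|u_j(\theta)|\le1$. For a root $\beta\ne\theta$, the index $j$ of Lemma 6 satisfies $|u_j(\beta)|\ge2$. In the first case this follows from the choice of $B$. In the second it follows from

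$$|u_j(\beta)-u_j(\theta)|\ge\frac{20}6\cdot\frac{|P_j(\theta)|}{|\gamma_j|}\ge\frac{19}6>3.$$

Let $\Gamma=(d+1)(2d^2+2)^d$, and choose a polynomially bounded integer $K$ with $4^K\ge2^{p+B+2}d\,\Gamma^2$. For $z=1,\dots,2d^2+1$ define

$$F_z(t)=1+\sum_{j=0}^{d-1}z^{j+1}u_j(t)^{2K}.$$

Since $\theta$ is real, $1\le F_z(\theta)\le\Gamma$.

For a root $\beta\ne\theta$, the value $F_z(\beta)$ is a polynomial in $z$ of degree at most $d$, with a coefficient of modulus at least $4^K$. The Lagrange basis polynomials for any $d+1$ of our values of $z$ have coefficients of modulus at most $(2d^2+2)^d$. Hence $|F_z(\beta)|<4^K/\Gamma$ for at most $d$ values of $z$. It follows that more than half of the values of $z$ satisfy $|F_z(\beta)|\ge4^K/\Gamma$ for every root $\beta\ne\theta$.

For such a $z$ the matrix $F_z(C)$ is invertible. Let

$$\theta_z=\frac{\operatorname{tr}\big(C\,F_z(C)^{-1}\big)}{\operatorname{tr}\big(F_z(C)^{-1}\big)}=\frac{\sum_\beta\beta/F_z(\beta)}{\sum_\beta1/F_z(\beta)},$$

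where the sums run over all roots of $P$ with multiplicity. The denominator has modulus at least $1/\Gamma-d\,\Gamma4^{-K}\ge1/(2\Gamma)$. Therefore

$$|\theta_z-\theta|\le2\Gamma\cdot d\,2^{B+1}\,\Gamma4^{-K}\le2^{-p}.$$

Compute all the $\theta_z$, using $0$ for any that is undefined, and output their median. The computation has a bounded number of stages. Each consists of polynomially many parallel sign queries, matrix operations or comparisons, so the whole is in **NC**². ∎

**Theorem 5** *Fix $k$, and let $\theta$ be the infimum of a quadratic function subject to $k$ quadratic constraints, with integer data as in QP$_k$. Deciding whether $\theta$ is finite, and whether it is attained, is in* **PL**. *If $\theta$ is finite and $p$ is given in unary, then a nonzero integer polynomial vanishing at $\theta$ and a rational number within $2^{-p}$ of $\theta$ can be computed in* **NC**². *For problem (1), one can also compute in* **NC**² *a rational vector within $2^{-p}$, in each coordinate, of an exact minimizer.*

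PROOF. Let $V(t)$ be the quadratic condition that some feasible $\mathbf x$ has $f(\mathbf x)<t$. The formula

$$\varphi(t):\quad\forall t'\,\big(V(t')\iff t'>t\big)$$

holds exactly when $t=\theta$. So $\theta$ is finite if and only if $\exists t\,\varphi(t)$. It is attained if and only if, for some $t$, the condition $V(t)$ fails and some feasible $\mathbf x$ has $f(\mathbf x)=t$. Theorems 2 and 4 give the claims about $\theta$.

For (1), the optimality conditions (Sorensen [1982]; see also Vavasis and Zippel [1990, Section 2]) provide a $\mu^*\ge0$ such that the set of minimizers is

$$X^*=\{\mathbf x:(H+\mu^*I)\mathbf x=-\mathbf c,\ \ \mathbf x^T\mathbf x\le1,\ \ \mu^*(1-\mathbf x^T\mathbf x)=0\}.$$

This is either a single point, or a sphere or ball in an affine subspace of positive dimension. In the latter case, any coordinate that is nonconstant on the subspace has a unique maximizer on $X^*$. So in every case some coordinate has a unique maximizer on $X^*$.

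Let $\varphi_{ij}(t)$ say that there are scalars $a_1,a_2$ with the following two properties.

- Some feasible $\mathbf x$ has $f(\mathbf x)=a_1$, $x_j=a_2$ and $x_i=t$.
- No feasible $\mathbf x$ has $f(\mathbf x)<a_1$, and none has both $f(\mathbf x)=a_1$ and $x_j>a_2$.

This is a quadratic formula with three scalars and four quadratic functions. It describes the $i$th coordinates of the maximizers of $x_j$ on $X^*$. The statement that it has only one solution is a quadratic sentence with six scalars. By Theorem 2 we can find, in parallel, the first $j$ for which this statement holds for every $i$. We then apply Theorem 4 to $\varphi_{1j},\dots,\varphi_{nj}$. ∎

If $k$ is not fixed, the same argument finds the infimum and decides attainment in deterministic time $(L+p)^{O(1)}N^{O(k)}$. It applies equally to an objective and constraints that are integer polynomials in $Q(\mathbf x)$, and the feasible set may be unbounded. Grigoriev and Pasechnik [2005, Theorem 1.5] announced a sequential result of this kind, which also includes a minimizer, and deferred its proof. Kamminga and Rudolph [2024] report that they know of no available proof. Our argument establishes the part concerning the value and its attainment, with the time bound just stated.

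## References

ERIC ALLENDER AND MITSUNORI OGIHARA [1996], Relationships among PL, #L, and the determinant, *RAIRO Theoret. Informatics Appl.* 30:1–21.

NOGA ALON, ODED GOLDREICH, JOHAN HÅSTAD AND RENÉ PERALTA [1992], Simple constructions of almost $k$-wise independent random variables, *Random Structures Algorithms* 3:289–304.

ROBERT ANDREWS, ABHIBHAV GARG AND ÉRIC SCHOST [2026], Hilbert's Nullstellensatz is in the counting hierarchy, arXiv:2602.17904.

ALEXANDER I. BARVINOK [1993], Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.* 10:1–13.

SAUGATA BASU, RICHARD POLLACK AND MARIE-FRANÇOISE ROY [2006], *Algorithms in Real Algebraic Geometry, Second Edition*, Springer, Berlin.

MICHAEL BEN-OR, DEXTER KOZEN AND JOHN REIF [1986], The complexity of elementary algebra and geometry, *J. Comput. System Sci.* 32:251–264.

DANIEL BIENSTOCK [2016], A note on polynomial solvability of the CDT problem, *SIAM J. Optim.* 26:488–498.

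ALLAN BORODIN, STEPHEN COOK AND NICHOLAS PIPPENGER [1983], Parallel computation for well-endowed rings and space-bounded probabilistic machines, *Inform. and Control* 58:113–136.

M. R. CELIS, J. E. DENNIS AND R. A. TAPIA [1985], A trust region strategy for nonlinear equality constrained optimization, pp. 71–82 in *Numerical Optimization 1984*, SIAM, Philadelphia.

JIANER CHEN, XIUZHEN HUANG, IYAD A. KANJ AND GE XIA [2006], Strong computational lower bounds via parameterized complexity, *J. Comput. System Sci.* 72:1346–1367.

STEPHEN A. COOK [1985], A taxonomy of problems with fast parallel algorithms, *Inform. and Control* 64:2–22.

DAVID COX, JOHN LITTLE AND DONAL O'SHEA [2015], *Ideals, Varieties, and Algorithms, Fourth Edition*, Springer, Cham.

BILL FEFFERMAN AND CEDRIC LIN [2016], Quantum Merlin Arthur with exponentially small gap, arXiv:1601.01975.

DIMA GRIGORIEV [2000], Topological complexity of the range searching, *J. Complexity* 16:50–53.

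DIMA GRIGORIEV AND DMITRII V. PASECHNIK [2005], Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity* 14:20–52.

THANH MINH HOANG AND THOMAS THIERAUF [2002], The complexity of the inertia, in *FSTTCS 2002*, Lecture Notes in Computer Science 2556, Springer, Berlin.

JONAS KAMMINGA AND DORIAN RUDOLPH [2024], The pure-state consistency of local density matrices problem: in PSPACE and complete for a class between QMA and QMA(2), arXiv:2411.03096.

PASCAL KOIRAN AND SYLVAIN PERIFEL [2009], VPSPACE and a transfer theorem over the reals, *Comput. Complexity* 18:551–575.

NANCY LYNCH [1977], Log space recognition and translation of parenthesis languages, *J. ACM* 24:583–590.

MEENA MAHAJAN AND V. VINAY [1997], Determinant: combinatorics, algorithms, and complexity, *Chicago J. Theoret. Comput. Sci.*, Article 5.

ALEX MEIBURG [2026], $\exists\mathbb R\subseteq\mathsf{CH}$, arXiv:2610.10514.

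MITSUNORI OGIHARA [1998], The PL hierarchy collapses, *SIAM J. Comput.* 27:1430–1437.

OPENAI [2026], Existential–universal real sentences in the counting hierarchy, preprint, github.com/openai/math.

P. PEDERSEN, M.-F. ROY AND A. SZPIRGLAS [1993], Counting real zeros in the multivariate case, pp. 203–224 in *Computational Algebraic Geometry*, Birkhäuser, Boston.

D. C. SORENSEN [1982], Newton's method with a model trust region modification, *SIAM J. Numer. Anal.* 19:409–426.

STEPHEN A. VAVASIS AND RICHARD ZIPPEL [1990], Proving polynomial-time for sphere-constrained quadratic programming, Technical Report 90-1182, Department of Computer Science, Cornell University, Ithaca, New York.
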